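# Learning Unions of Term Trees over a Finite Alphabet Takes Iterated Busy Beaver Many Superset Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A term tree is an ordered tree pattern whose variables may be internal and may be repeated. Matsumoto, Suzuki, Shoudai, Miyahara and Uchida showed that unions of at most $m$ term trees of size at most $n$ are learnable from polynomially many superset queries when there are infinitely many edge labels. We determine what happens when there are only $k$ labels. The class remains learnable from superset queries alone, and polynomial time suffices for $n\le k/(2m+1)$. However, for each fixed $m\ge2$, once $n$ exceeds a constant multiple of $k$, the optimal number of queries is $B^{(m-1)}(\Theta(n\log n))$, where $B^{(m-1)}$ is the $(m-1)$-fold iterate of the busy beaver function. The lower bound holds for learners of unlimited computational power. If restricted equivalence queries are added, the optimal number is $2^{\Theta(mn\log n)}$. The lower bounds extend to unions of Angluin's string patterns, and we also determine the order of growth of the smallest tell-tale sets.

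## 1. Introduction

In Angluin's exact learning model [2], a learner identifies an unknown language by putting questions to a teacher. Matsumoto et al. [14] studied finite unions of term trees with repeated variables in this model. Given an upper bound $m$ on the number of term trees, their algorithm identifies the target with $O(m^2n^3)$ superset queries, where $n$ is the unknown maximum size of a term tree in the target. With restricted equivalence queries, the bound $m$ need not be given.

Both results assume infinitely many edge labels. The assumption provides *compactness*: a term tree whose language is covered by a finite union is an instance of one member of the union. An example in [14] shows that compactness fails over every finite alphabet. This invalidates the proof, but it does not tell us whether learning becomes harder. We therefore ask how many superset queries are needed when there are only $k$ labels.

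Let $B(y)$ be the largest number output by a program of at most $y$ bits, and let $B^{(j)}$ be its $j$-fold iterate. **Table 1** gives the answer. Unions of two term trees are learnable over every finite alphabet, but no computable function of $n$ bounds the number of queries. Each further term tree allowed in the union costs exactly one more application of $B$. For fixed $m$, the change from polynomial to noncomputable growth occurs at $n=\Theta(k)$.

**Table 1.** Number of queries for unions of at most $m$ term trees. Here $m\ge2$ is fixed, $n$ is large, and $C$ is an absolute constant.

| Number of labels | Superset | Superset and restricted equivalence |
|---|---|---|
| infinite | polynomial [14] | polynomial [14] |
| $k\ge(2m+1)n$ | polynomial (Theorem 4) | polynomial (Theorem 4) |
| $1\le k\le n/C$ | $B^{(m-1)}(\Theta(n\log n))$ (Theorems 7, 11) | $2^{\Theta(mn\log n)}$ (Theorem 12) |

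Polynomial query algorithms are known for several related classes: single string patterns [2], unions of first-order tree patterns [5], unions of unordered tree patterns [1], and unions of term trees without repeated variables [13]. In learning from positive data, Wright [17] showed that bounded unions of string pattern languages are identifiable, so they have finite tell-tale sets in the sense of Angluin [3]. Sato et al. [16] gave explicit characteristic sets for repetition-free patterns over sufficiently large alphabets. In the different model of language generation, Arenas et al. [4] proved a noncomputable sample lower bound for context-free languages and an exponential one for pairs of string patterns. We know of no earlier noncomputable lower bound on the number of queries, or on the cardinality of tell-tale sets, for bounded unions of patterns.

Our tools come from the undecidability of inclusion between string pattern languages, due to Jiang et al. [11], Freydenberger and Reidenbach [8], and Bremer and Freydenberger [6]. From [6, 8] we take the description of faulty computations by patterns and the use of an auxiliary unary word. Lemma 8 adapts the selector construction of [6]. Deriving noncomputable bounds from faulty computations is classical [10], and the relation between queries and halting oracles was studied for abstract hypothesis spaces by Lange and Zilles [12].

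Undecidability alone does not bound the number of queries from below. Indeed, single string patterns have an undecidable inclusion problem and are learnable with polynomially many superset queries. The main new step is to construct a union of two small term trees from which any one of very many disjoint pieces can be removed without leaving the class.

Sections 2 and 3 give the definitions. Section 4 presents the learning algorithms, and Section 5 proves the lower bounds.

## 2. Preliminaries

Let $\Lambda$ be a finite set of $k\ge1$ edge labels, and let $X$ be an infinite set of variable labels disjoint from $\Lambda$. Logarithms have base 2. We write the term trees of [14] in bracket notation.

**Definition 1.** A *term* is a finite, possibly empty, sequence of *branches* $b(F)$, where $b\in\Lambda\cup X$ and $F$ is a term. The empty term is $\varepsilon$, and $b$ abbreviates $b(\varepsilon)$. A *term tree* is a nonempty term. Its *size* $|t|$ is the number of occurrences of labels in it. A term without variable labels is *ground*, and $\mathcal{OT}$ denotes the set of ground term trees.

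The branch $b(F)$ represents an edge, or a variable if $b\in X$, that leaves the root and has $F$ below it. Thus our size is one less than the number of vertices.

A *substitution* $\theta$ assigns to each variable label a term tree with one marked leaf. The term $t\theta$ is obtained by replacing each $x(F)$ with a copy of $\theta(x)$ and attaching $F\theta$ below its marked leaf. We write $t\preceq t'$ if $t=t'\theta$ for some $\theta$, and we identify term trees that differ only by renaming variables. Put
$$L(t)=\{T\in\mathcal{OT}\mid T\preceq t\},\qquad L(R)=\bigcup_{t\in R}L(t).$$
Substitution never decreases size. Hence membership in $L(t)$ is decidable, and each $T$ lies in $L(t)$ for only finitely many $t$. If $|t\theta|=|t|$, then $\theta$ replaces each variable label of $t$ by a single label.

Under concatenation, terms are words whose letters are branches. The notions *prefix* and *factor* refer to these words. We fix $a\in\Lambda$ and write $0$ for the branch $a$ and $1$ for the branch $a(a)$. Binary words are then ground terms, even if $k=1$.

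The following is the counting form of the compactness lemma of [14].

**Lemma 1.** If $L(r)\subseteq L(H)$ and at least $|r|$ edge labels do not occur in $H$, then $r\preceq h$ for some $h\in H$.

*Proof.* There are enough labels occurring in neither $r$ nor $H$ to replace the variable labels of $r$ injectively. The resulting tree equals $h\theta$ for some $h\in H$. Changing the new labels back to variable labels inside $\theta$ gives $r\preceq h$. □

A *split* of $h$ is obtained by choosing a variable label $x$ of $h$ and a new variable label $y$, and applying one of the following rules to all occurrences of $x$:
$$x(F)\mapsto y\,x(F),\qquad x(F)\mapsto x(F)\,y,\qquad x(F)\mapsto y(x(F)).$$
Let $h[x:=b]$ be the result of changing the label $x$ to $b$. Let $\rho(h)$ consist of the splits of $h$ and all $h[x:=x']$ for distinct variable labels $x,x'$ of $h$.

**Lemma 2.** Let $T\in L(h)$. If $|T|>|h|$, then $T$ is an instance of a split of $h$. If $T\notin L(\rho(h))$, then $T=h\sigma$ for an injective map $\sigma$ from the variable labels of $h$ to $\Lambda$.

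*Proof.* Let $T=h\theta$. If $|T|>|h|$, then some $\theta(x)$ has size at least two. If it has several branches, one of the first two rules applies, according to the position of the marked leaf. Otherwise the third rule applies. If $|T|=|h|$, then $\theta$ maps variable labels to edge labels, and $\theta(x)=\theta(x')$ implies $T\in L(h[x:=x'])$. □

Fix a partial computable function $U$ from binary strings to natural numbers that is universal: for each such partial computable $\varphi$ there is a string $\pi$ with $U(\pi p)=\varphi(p)$ for all $p$. The *busy beaver function*, in its program-length form [7], is
$$B(y)=\max\{U(p)\mid |p|\le y,\ U(p)\text{ is defined}\},$$
with $\max\emptyset=0$. For every partial computable $\varphi$ there is a constant $c_\varphi$ such that
$$\varphi(p)\le B(|p|+c_\varphi)\quad\text{whenever }\varphi(p)\text{ is defined}.\tag{1}$$
In particular, $B$ eventually exceeds every computable function.

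**Lemma 3.** For every computable $f$ there are $c$ and $y_0$ such that $f(B^{(j)}(y))\le B^{(j)}(y+c)$ for all $j\ge1$ and $y\ge y_0$.

*Proof.* Apply (1) to $p\mapsto\max\{f(U(p)),2U(p)\}$. This gives $c$ with $B(y+c)\ge\max\{f(B(y)),2B(y)\}$ for large $y$. For large $y$ we also have $B(y)\ge y\ge c$, so $B(y+c)\ge B(y)+c$. Hence
$$B^{(j)}(y+c)\ge B\bigl(B^{(j-1)}(y)+c\bigr)\ge f(B^{(j)}(y)).\qquad\square$$

## 3. Learning Model

The *target* is a set $R_*$ of at most $m$ term trees, each of size at most $n$. Write $L_*=L(R_*)$. We use three kinds of queries, where $H$ is any finite set of term trees.

1. A *superset query* for $H$ returns "yes" if $L_*\subseteq L(H)$. Otherwise it returns a *counterexample* in $L_*-L(H)$.
2. A *membership query* for $T\in\mathcal{OT}$ tells whether $T\in L_*$.
3. A *restricted equivalence query* for $H$ tells whether $L(H)=L_*$.

An *$m$-learner* is a deterministic strategy that, for every target with at most $m$ members and all correct answers, stops and outputs a set $H$ with $L(H)=L_*$. As in Theorem 8 of [14], it knows $m$ but not $n$, and its cost is measured against the target and not against the counterexamples. Our lower bounds do not require the strategy to be computable.

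## 4. Learning Bounded Unions over a Finite Alphabet

### 4.1 Outline of the Algorithms

We combine two algorithms. Algorithm *LEARN_SMALL* is a variant of the refinement method of [14] that keeps enough labels unused for Lemma 1. It may give up on a large target, but it never returns a wrong answer.

If it gives up, we run Algorithm *LEARN_ANY*. This algorithm builds a finite list of supersets of $L_*$, one of which equals $L_*$. Choosing among them requires inclusion tests, and we show that the teacher can be made to perform these tests.

### 4.2 The Correctness of Algorithm *LEARN_SMALL*

Put $K=\lfloor k/(2m+1)\rfloor$.

**Algorithm *LEARN_SMALL***

1. If the superset query for $\emptyset$ returns "yes", output $\emptyset$. If $K=0$, give up. Set $H:=\{x\}$, with $x$ unmarked.
2. If all members of $H$ are marked, output $H$. Otherwise choose an unmarked $h\in H$ minimizing $\Phi(h)=2|h|-v(h)$, where $v(h)$ is the number of distinct variable labels of $h$. Set $G:=\rho(h)$.
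3. Repeat at most $m+1$ times:
   - Ask the superset query for $(H-\{h\})\cup G$. On "yes", go to Step 5.
   - Write the counterexample as $h\sigma$, as in Lemma 2. Add $h[x:=\sigma(x)]$ to $G$ for every variable label $x$ of $h$.
4. Mark $h$ and go to Step 2.
5. Set $H:=(H-\{h\})\cup G$. Examine its members in turn, deleting each one whose deletion preserves the answer "yes". If now $|H|>m$, or some member has size greater than $K$, give up. Otherwise go to Step 2.

**Theorem 4.** Algorithm *LEARN_SMALL* runs in polynomial time and asks $O(mn^2(m+n))$ superset queries. Any set that it outputs defines $L_*$. It does not give up if $(2m+1)n\le k$.

*Proof.* At Step 2 we always have $L_*\subseteq L(H)$, and $H$ has at most $m$ members, each of size at most $K$. A counterexample in Step 3 therefore lies in $L(h)-L(\rho(h))$, so Lemma 2 applies.

Suppose that $h$ is marked. Two of the $m+1$ counterexamples, say $h\sigma$ and $h\sigma'$, lie in $L(r)$ for the same $r\in R_*$. By the updates of $G$, we have $\sigma(x)\ne\sigma'(x)$ for every $x$. Since $|r|\le|h|\le K$, Lemma 1 gives $r\preceq h'$ for some $h'\in H$. The counterexamples are outside $L(H-\{h\})$, so $h'=h$. Thus $r=h\theta$ and $|r|=|h|$. No $\theta(x)$ is an edge label, because $\sigma(x)\neq\sigma'(x)$. Also $\theta$ is injective, because $\sigma$ is. Hence $h=r$. Every output therefore satisfies $H\subseteq R_*$ and $L_*\subseteq L(H)$.

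Suppose next that $n\le K$. Every query contains at most $2mK$ edge labels: at most $mK$ from $H$, and at most $mK$ from the current counterexamples. So Lemma 1 applies to every $r\in R_*$ and every query. After the deletions in Step 5, each member of $H$ is the only generalization in $H$ of some $r\in R_*$. Hence $|H|\le m$ and all sizes are at most $n$, so the algorithm does not give up.

Whether or not $n\le K$, the term trees chosen in Step 2 thus have size at most $n$. Every member of $G$ has a larger value of $\Phi$ than $h$. The chosen values of $\Phi$ are therefore nondecreasing, lie in $[1,2n]$, and occur at most $m$ times each. There are at most $2mn$ rounds, each with $O(n^2+mn)$ queries and polynomially many other steps. □

### 4.3 Describing Computations by Unions of Term Trees

We use deterministic counter machines, which can compute all partial computable functions [15]. States are numbered by positive integers. There are $d-1\ge4$ counters holding positive integers, which can be incremented, decremented and compared with 1. The last counter initially holds the input, and the others hold 1.

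A configuration is a vector $\mathbf c=(c_1,\dots,c_d)$ of positive integers, where $c_1$ is the state. Its *record* is
$$\langle\mathbf c\rangle=11\,0^{c_1}\,1\,0^{c_2}\cdots1\,0^{c_d}.$$
A *run code* is a word $\langle\mathbf c^1\rangle\cdots\langle\mathbf c^s\rangle11$, where $\mathbf c^1,\dots,\mathbf c^s$ is a halting computation on some input. For a binary word $W$, let $\mu(W)$ be the largest $i$ such that $0^i$ is a factor of $W$.

We use the theorem of Ginsburg and Spanier [9]: every Presburger-definable subset of $\mathbb N^d$ is, effectively, a finite union of *linear sets* $\{\mathbf v_0+\sum_i t_i\mathbf v_i\mid t_i\in\mathbb N\}$ with $\mathbf v_i\in\mathbb N^d$.

**Lemma 5.** From a counter machine $M$ and $\Lambda$, one can compute an integer $\kappa\ge1$ and a finite set $H_M$ of term trees such that $\mathcal{OT}-L(H_M)$ equals
$$V_M=\{0^N1W\mid W\text{ is a run code of }M,\ N\ge2\kappa(\mu(W)+1)\}.$$
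For fixed $M$, the set $H_M$ has $O(k)$ members, each of size $O(1)$.

*Proof.* A *schema* is a term in which the special variables $u,v,y,\xi_1,\xi_2,\dots$ occur only as branches of size one at the root, and may also be replaced by $\varepsilon$. Deleting special variables in all possible ways turns a schema into a finite set of term trees with the same nonempty instances. Call an instance *unary* if every $\xi_i$ is replaced by a word in $0^*$.

First we construct a set $\Sigma$ of schemata whose unary instances are exactly the ground terms that are not run codes. It has four parts.

(i) We include $u\beta v$, where $\beta$ is $a(xx')$, $a(x(x'))$, or one of $b$, $b(x)$, $a(b)$ with $b\in\Lambda-\{a\}$. These match exactly the terms having a branch other than $0$ and $1$.

(ii) We include all binary words of length less than 3, and $u111v$. For binary words $w$ of length 3, we include $wu$ if $w\ne110$, and $uw$ if $w\ne011$.

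(iii) We include $u1(10\xi_1)\cdots(10\xi_j)11v$ for $1\le j<d$, and $u(10\xi_1)\cdots(10\xi_{d+1})v$. Here the parentheses only group factors.

The terms that are not unary instances of (i)–(iii) are exactly the nonempty sequences of records followed by $11$.

(iv) The non-initial vectors, the non-halting vectors, and the pairs of vectors not related by one step of $M$ form Presburger-definable sets of positive vectors. Decompose them into linear sets. For each linear set, write its $j$-th coordinate as $0^{\mathbf v_0(j)}\xi_1^{\mathbf v_1(j)}\xi_2^{\mathbf v_2(j)}\cdots$. For the three kinds of sets, respectively, insert these expressions into
$$\langle\mathbf c\rangle11v,\qquad u\langle\mathbf c\rangle11,\qquad u\langle\mathbf c\rangle\langle\mathbf c'\rangle11v.$$
A unary match of such a schema in a sequence of records is aligned with the records. Hence (iv) excludes exactly the sequences that are not halting computations.

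Let $\xi_1,\dots,\xi_\kappa$ include all the $\xi_i$ used in $\Sigma$. We obtain $H_M$ from the following schemata, whose instances are no longer required to be unary:

- (a) the schemata in (i), and $u0$;
- (b) $\xi_1^{2\kappa}0^j1u\xi_1v$ for $0\le j<2\kappa$;
- (c) $(\xi_1\cdots\xi_\kappa y)^2\,0^j1\tau$ for $j\in\{0,1\}$ and $\tau\in\Sigma$.

A tree not matched by (a) has the form $0^N1W$ with $W$ binary. If it is not matched by (b), then $0^{\lfloor N/2\kappa\rfloor}$ is not a factor of $W$, so $N\ge2\kappa(\mu(W)+1)$. If $W$ is not a run code, it is a unary instance of some $\tau\in\Sigma$. Taking unused $\xi_i$ to be empty, the values of the $\xi_i$ have total length at most $\kappa\mu(W)\le N/2$, and so (c) matches. Thus $\mathcal{OT}-L(H_M)\subseteq V_M$.

For the converse, observe that
$$\text{if }YY\text{ is a prefix of }0^N1W\in V_M,\text{ then }Y\in0^*.\tag{2}$$
Otherwise $Y$ begins with $0^N1$ and its second copy lies in $W$, contrary to $\mu(W)<N$.

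No member of $V_M$ is matched by (a). In a match with (b), statement (2) forces $\xi_1$ to have the value $0^{\lfloor N/2\kappa\rfloor}$, which is not a factor of $W$. In a match with (c), it forces $y$ and all $\xi_i$ into $0^*$, so $W$ is a unary instance of $\tau$. Both are impossible. □

### 4.4 Main Theorem

A superset query can simulate a membership query for $T$. Take all ground term trees of size at most $|T|$ other than $T$, together with all term trees of size $|T|+1$ whose labels are distinct variable labels. By repeated use of Lemma 2, starting from $x$, this set defines $\mathcal{OT}-\{T\}$.

The *address* $(i_1,\dots,i_s)$, with $s\ge1$, denotes the vertex reached from the root by taking the $i_1$-th child, then its $i_2$-th child, and so on. For $E\subseteq\mathcal{OT}$, let $E^\alpha$ be the set of ground term trees that have a vertex at address $\alpha$ with a member of $E$ below it.

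From a finite set $H$ defining $\mathcal{OT}-E$ we can compute one defining $\mathcal{OT}-E^\alpha$. By induction it suffices to treat $\alpha=(i)$. Take
$$\tau_1\cdots\tau_j\ \ (1\le j<i),\qquad \tau_1\cdots\tau_{i-1}\beta,\qquad\tau_1\cdots\tau_{i-1}\beta u.$$
Here each $\tau_l$ ranges over the branches $b$ and $b(x_l)$, and $\beta$ ranges over $b$ and $b(h)$, with $b\in\Lambda$, $h\in H$, and new variables $x_l,u$. By Lemma 5, one superset query therefore tells whether $L_*$ meets $V_M^\alpha$.

Fix an effective enumeration of $\mathcal{OT}$ in order of size. If $L_*\not\subseteq L(P)$, let $T_P$ be the first tree in $L_*-L(P)$.

**Algorithm *LEARN_ANY***

1. Set $\mathcal P_0:=\{\emptyset\}$. For $j=0,\dots,m$ and each $P\in\mathcal P_j$, ask the superset query for $P$.
   - On "yes", call $P$ a *candidate*.
   - Otherwise, if $j<m$, find $T_P$ by simulated membership queries. Put $P\cup\{r\}$ into $\mathcal P_{j+1}$ for every $r$ with $T_P\in L(r)$.
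2. If some candidate contains only ground term trees, test its members and output those in $L_*$.
3. For each pair $P,P'$ of candidates, construct a counter machine $M$ that ignores its input, searches for a tree in $L(P)-L(P')$, and halts if it finds one. Reject $P$ if $L_*$ meets $V_M^\alpha$ for some address $\alpha$ occurring in a member of some candidate.
4. Output a candidate that was not rejected.

The algorithm never reads a counterexample.

**Lemma 6.** Algorithm *LEARN_ANY* is an $m$-learner.

*Proof.* Each $\mathcal P_j$ is finite, and its members have exactly $j$ elements. Suppose that $P\in\mathcal P_j$ is a subset of $R_*$ but is not a candidate. Then $j<m$ and $T_P\in L(r)$ for some $r\in R_*-P$, so $\mathcal P_{j+1}$ also contains a subset of $R_*$. Hence some candidate $P_*$ is a subset of $R_*$, and $L(P_*)=L_*$.

An output in Step 2 is clearly correct. If Step 3 is reached, some $r\in P_*$ contains a variable. Let $\alpha$ be the address of the lower end of its first variable in preorder. Given $Z\in\mathcal{OT}$, substitute $a(Z)\,a$, with the last leaf marked, for every variable label of $r$. The resulting member of $L_*$ has $Z$ below address $\alpha$. Thus $L_*$ meets $V_M^\alpha$ whenever $V_M\ne\emptyset$.

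Consequently, $P$ is rejected exactly when $L(P)\not\subseteq L(P')$ for some candidate $P'$. The candidate $P_*$ survives, and every survivor $P$ satisfies $L_*\subseteq L(P)\subseteq L(P_*)=L_*$. □

**Theorem 7.** There are an absolute constant $C'$ and an algorithm that, given $k\ge1$ and $m\ge2$, is an $m$-learner using only superset queries. It runs in polynomial time if $(2m+1)n\le k$, and on every target it takes at most
$$B^{(m-1)}\bigl(C'mn\log(n+k)\bigr)$$
steps.

*Proof.* Run *LEARN_SMALL*, followed by *LEARN_ANY* if it gives up. By Theorem 4 and Lemma 6, only the last bound remains to be proved. We may assume that $R_*\neq\emptyset$ and that $n$ is the maximum size of its members.

For $j<m$, let $s_j$ be the maximum of $k$, $m$, $n$ and the sizes $|T_P|$ for non-candidates $P\in\mathcal P_0\cup\dots\cup\mathcal P_j$. The number $|T_P|$ is a partial computable function of a binary code of $(k,m,R_*,P)$.

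Since $|T_\emptyset|\le n$, this code has length $O(mn\log(n+k))$ for $P\in\mathcal P_1$. By (1), we have $s_1\le B(y)$ for some $y=O(mn\log(n+k))$.

A set in $\mathcal P_{j+1}$ has at most $m$ members, each of size at most $s_j$. By (1) again, $s_{j+1}\le B(f(s_j))$ for an increasing computable function $f$ independent of $k$ and $m$. Every enumeration and construction in the two algorithms is computably bounded in terms of $s_{m-1}$. After enlarging $f$, the total number of steps of both algorithms is therefore at most $f(s_{m-1})$.

Take $c$ and $y_0$ from Lemma 3, and assume $y\ge y_0$. Induction gives $s_j\le B^{(j)}(y+(j-1)c)$. Hence $f(s_{m-1})\le B^{(m-1)}(y+(m-1)c)$. □

For $m=1$ the same argument gives the computable bound $f(\max\{k,n\})$. Two term trees are thus necessary for the noncomputable lower bound below.

## 5. Hardness Results on Learnability

### 5.1 Encoding a Family of Sets in Two Term Trees

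Inside a suitable frame, a single term tree can do the work of all of $H_M$. The construction adapts that of Bremer and Freydenberger [6].

**Lemma 8.** For a fixed counter machine $M$, there are a term tree $g$ and ground terms $A,A'$, all of size $O(k)$, such that for every $Z\in\mathcal{OT}$,
$$AZA'\notin L(g)\iff Z\in V_M.$$

*Proof.* Write $H_M=\{h_1,\dots,h_s\}$, with pairwise disjoint sets of variables. Let $\bar h_i$ be obtained from $h_i$ by changing all variable labels to $a$. Choose a constant $\eta\ge4$ larger than every $|h_i|$. Then $1^\eta$ is a factor of no $\bar h_i$ and of no member of $V_M$. With new variables $y,y',x_i,u_i$, define
$$\begin{aligned}
\#&=0\,1^{\eta+1}0, & G_i&=x_i^\eta\,0\,h_i\,0\,x_i^\eta,\\
F_i&=0^{\eta+1}\bar h_i0^{\eta+1}, & F&=0F_10F_2\cdots0F_s0,
\end{aligned}$$
and
$$\begin{aligned}
g&=yy'\ \#\ yx_1\cdots x_sy'\ \#\ u_0G_1u_1\cdots G_su_s,\\
A&=0^{s+1}\ \#\ 0^s10^s\ \#\ F1^\eta0,\qquad A'=01^\eta F.
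\end{aligned}$$

If $Z\notin V_M$, then $Z=h_i\theta$ for some $i$ and $\theta$. Extend $\theta$ by
$$x_i\mapsto1,\quad y\mapsto0^{s+1-i},\quad y'\mapsto0^i,\quad u_{i-1}\mapsto0F_i\cdots0F_s0,\quad u_i\mapsto0F_1\cdots0F_i0,$$
and send all remaining variables to $0$. Then $G_j\theta=F_j$ for $j\ne i$, and $g\theta=AZA'$.

Now let $Z\in V_M$, and suppose that $g\theta=AZA'$. The factor $1^{\eta+1}$ occurs exactly twice in $AZA'$, so the two copies of $\#$ in $g$ match those in $A$. Hence
$$(yy')\theta=0^{s+1},\qquad(yx_1\cdots x_sy')\theta=0^s10^s.$$
It follows that each $x_j\theta$ is a single branch and that $x_i\theta=1$ for some $i$. Then $1^\eta0\,h_i\theta\,01^\eta$ is a factor of $F1^\eta0Z01^\eta F$, in which $1^\eta$ occurs exactly twice. Thus $h_i\theta=Z$, a contradiction. □

The next lemma lets a term tree of size $O(k+\ell)$ specify about $\ell\log\ell$ bits through the repetitions of its variables. This is what makes our lower bounds match the upper bounds.

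**Lemma 9.** Let $e\mapsto(z(e),S(e))$ be a partial computable map from positive integers to pairs consisting of a binary string and a finite set of binary strings. There is a constant $c_0$ with the following property. For every $\Lambda$ there are term trees $g$, $r_z$, $r_{z,w}$, indexed by binary strings $z,w$, and pairwise disjoint nonempty sets $E_e$, indexed by the domain of the map, such that
$$\begin{aligned}
L(r_z)-L(g)&=\bigcup\{E_e\mid z(e)=z\},\\
L(r_{z,w})-L(g)&=\bigcup\{E_e\mid z(e)=z,\ w\in S(e)\}.
\end{aligned}$$
These term trees have size at most $c_0(k+\ell)$ whenever their indices have length at most $\ell\log\ell-1$, where $\ell\ge2$ is an integer.

*Proof.* For a binary string $w$, let $\ell(w)$ be the least $\ell$ with $\ell\log\ell\ge|w|+1$. Write the number with binary expansion $1w$ using $\ell=\ell(w)$ digits in base $\ell$, and add one to each digit. This gives a tuple $(i_1,\dots,i_\ell)\in\{1,\dots,\ell\}^\ell$ that determines $w$.

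Say that a counter machine *displays* $(j,v,\ell)$ when it is in state 1 with these values in its first three counters. Let $M$ act as follows on input $e$, entering state 1 only for the stated displays.

1. It computes $w_1=z(e)$ and a list $w_2,w_3,\dots$ of the members of $S(e)$.
2. For each $w_j$ in turn, with tuple $(i_1,\dots,i_\ell)$, it displays the $2\ell$ triples $(j,v,\ell)$ for $v=1,\dots,\ell,i_1,\dots,i_\ell$.
3. It raises a counter above the sum of all displayed numbers, and halts.

Let $W_e$ be the run code on input $e$. Take $g,A,A'$ from Lemma 8, and put
$$E_e=\{A\,0^N1W_e\,A'\mid N\ge2\kappa(\mu(W_e)+1)\}.$$
These sets are nonempty. They are pairwise disjoint because the first record of $W_e$ determines $e$.

Put $\pi(J,Y)=1101\,J\,1\,Y\,1$. For $w$ with tuple $(i_1,\dots,i_\ell)$, define
$$q_w(J)=\pi(J,x_1)\,0^\ell1\,u_1\ \pi(J,x_2)u_2\cdots\pi(J,x_\ell)u_\ell\ \ \pi(J,x_{i_1})u_{\ell+1}\cdots\pi(J,x_{i_\ell})u_{2\ell}.$$
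Let $q'_w(J)$ be the same term with new variables $x'_i,u'_i$. With further variables $u_0$ and $t$, set
$$\begin{aligned}
\tilde r_z&=(x_1\cdots x_{\ell(z)})^2\,u_0\,q_z(0),\\
\tilde r_{z,w}&=(x_1\cdots x_{\ell(z)}\,x'_1\cdots x'_{\ell(w)}\,t)^2\,u_0\,q_z(0)\,q'_w(0t).
\end{aligned}$$
Finally let $r_z=A\tilde r_zA'$ and $r_{z,w}=A\tilde r_{z,w}A'$. The size bounds are immediate. By Lemma 8, it remains to determine when a word $Z=0^N1W_e\in V_M$ is an instance of $\tilde r_z$ or of $\tilde r_{z,w}$.

Suppose that $Z=\tilde r_{z,w}\theta$. By (2), the values of $t$ and of all $x_i,x'_i$ lie in $0^+$. Every occurrence of $110$ in $Z$ begins a record. So each factor $\pi(J,Y)$ matches the beginning of the record of a display whose first two entries are $|J\theta|$ and $|Y\theta|$.

Thus $q_z(0)$ matches $2\ell(z)$ distinct displays with first entry 1, in order. Its factor $0^{\ell(z)}1$ forces $\ell(w_1)=\ell(z)$, so these are all the displays with first entry 1. The first half gives $x_i\theta=0^i$. The second half then shows that $w_1$ and $z$ have the same tuple, so $z(e)=z$. The same argument for $q'_w(0t)$ gives $w=w_j$ with $j=|t\theta|+1\ge2$. Hence $w\in S(e)$.

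Conversely, suppose that $z=w_1$ and $w=w_j$ with $j\ge2$. Send $x_i$ and $x'_i$ to $0^i$, and $t$ to $0^{j-1}$. By the last step of $M$, their total length is at most $\mu(W_e)<N/2$, so the initial square fits into $0^N$. Match the factors $\pi(J,Y)$ with the appropriate displays, and use the remaining variables for the gaps. The first gap contains the $1$ following $0^N$. The other gaps are nonempty because every record has at least five entries. Thus $Z\in L(\tilde r_{z,w})$.

Omitting $q'_w$ from this argument shows that $Z\in L(\tilde r_z)$ if and only if $z(e)=z$. □

### 5.2 Lower Bounds on the Number of Queries

We apply Lemma 9 to one fixed map. Let the input $e$ encode a tuple $(\delta,m,p_0,\dots,p_{m-1})$, with one code for each tuple. Here $\delta\in\{0,1\}$, $m\ge2$, and the $p_j$ are binary strings. For $1\le j<m$, put
$$\beta_j=\begin{cases}|p_0|&\text{if }\delta=0,\\ U(p_{j-1})&\text{if }\delta=1.\end{cases}$$
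Call $e$ *admissible* if every $\beta_j$ is defined and $|p_j|\le\beta_j$. On admissible inputs, and only on these, define
$$z(e)=[\delta,m,p_0],\qquad S(e)=\{[j,p]\mid1\le j<m,\ |p|\le\beta_j,\ p\ne p_j\}.$$
The brackets denote computable injective binary codes that are $O(\log m)$ bits longer than $p_0$ and $p$, respectively. This map is partial computable, and the resulting constant $c_0$ depends on neither $k$ nor $m$.

For an admissible $e$ with $z(e)=z$, define
$$R_z=\{g,r_z\},\qquad R^e=\{g\}\cup\{r_{z,[j,p_j]}\mid1\le j<m\}.$$
Both sets have at most $m$ members.

**Lemma 10.** We have $E_e\subseteq L(R_z)$ and $L(R^e)=L(R_z)-E_e$.

*Proof.* No $[j,p_j]$ lies in $S(e)$. Let $e'\neq e$ be admissible with $z(e')=z$, and let $j\ge1$ be the first index at which their strings differ. Since they share $p_{j-1}$, they have the same $\beta_j$. Hence $[j,p_j]\in S(e')$. The claim follows from Lemma 9. □

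We now fix the constants. Put $\ell=\lfloor n/(2c_0)\rfloor$ and $\lambda=\lceil cn\log n\rceil$. For a sufficiently small absolute constant $c>0$ and a sufficiently large absolute constant $C$, the conditions
$$n\ge Ck,\qquad2\le m\le2^n\tag{3}$$
imply $c_0(k+\ell)\le n$ and $\lambda+O(\log m)\le\ell\log\ell-1$. Under (3), the term trees $g$, $r_z$ and $r_{z,[j,p]}$ therefore have size at most $n$ whenever $|p_0|,|p|\le\lambda$.

**Theorem 11.** Assume (3). There is a target consisting of two term trees of size at most $n$ on which every $m$-learner using superset and membership queries asks at least
$$B^{(m-1)}(cn\log n)$$
queries, however the counterexamples are chosen.

*Proof.* Let $\delta=1$, and let $B^{(0)}$ be the identity. For $0\le j\le m-2$, choose $p_j$ with
$$|p_j|\le B^{(j)}(\lambda),\qquad U(p_j)=B^{(j+1)}(\lambda).$$
Put $z=[1,m,p_0]$. Every string $p_{m-1}$ of length at most $B^{(m-1)}(\lambda)$ completes an admissible tuple. So more than $B^{(m-1)}(\lambda)$ admissible inputs $e$ have $z(e)=z$.

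Run the learner on the target $R_z$. Let $D$ consist of the counterexamples that it receives and the trees for which it asks membership queries. Suppose that $D$ misses $E_e$ for one of these inputs. By Lemma 10, all the answers are also correct for the target $R^e$. The learner then gives the same output for two different languages, which is impossible. Hence $D$ meets all of these pairwise disjoint sets. Each query contributes at most one tree to $D$. □

Restricted equivalence queries restore a computable bound. Up to a constant factor in the exponent, however, nothing improves on exhaustive search.

**Theorem 12.** Every target is learnable with $2^{O(mn\log(n+k))}$ restricted equivalence queries. Under (3), every learner using superset, membership and restricted equivalence queries needs at least $2^{c(m-1)n\log n}$ queries in the worst case, even if it knows both $m$ and $n$.

*Proof.* For the upper bound, try all finite sets of term trees in order of the length of their binary codes.

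For the lower bound, let $z=[0,m,0^\lambda]$. There are $(2^{\lambda+1}-1)^{m-1}>2^{\lambda(m-1)}$ admissible inputs $e$ with $z(e)=z$. Their targets $R^e$ define distinct languages and contain only term trees of size at most $n$.

Answer superset and membership queries as for $R_z$, and answer every restricted equivalence query with "no". By Lemma 10 and the disjointness of the $E_e$, each answer is incorrect for at most one $R^e$. After fewer than $2^{\lambda(m-1)}$ queries, at least two targets remain consistent with the answers. □

### 5.3 Tell-Tale Sets and String Patterns

An *$m$-tell-tale* of $L_*$ is a finite set $D\subseteq L_*$ such that no set $R$ of at most $m$ term trees satisfies $D\subseteq L(R)\subsetneq L_*$. Such sets govern identification from positive data [3].

**Corollary 13.** For $m\ge2$, every target has an $m$-tell-tale with at most $B^{(m-1)}(C'mn\log(n+k))$ elements. Under (3), some union of two term trees of size at most $n$ has no $m$-tell-tale with fewer than $B^{(m-1)}(cn\log n)$ elements.

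*Proof.* By Lemma 10, a tell-tale of the target in Theorem 11 must meet every $E_e$ with $z(e)=z$. This gives the lower bound.

For the upper bound, let $D$ consist of the trees $T_P$ for all non-candidates $P\in\mathcal P_0\cup\dots\cup\mathcal P_m$. Its cardinality is at most the number of steps of *LEARN_ANY*. Suppose that $D\subseteq L(R)$ and $|R|\le m$. If a non-candidate $P\in\mathcal P_j$ is a subset of $R$, then $T_P\in L(r)$ for some $r\in R-P$. Hence $j<m$ and $P\cup\{r\}\in\mathcal P_{j+1}$. Starting from $\emptyset$, we reach a candidate contained in $R$, so $L_*\subseteq L(R)$. □

A *string pattern* is a nonempty word over $\Lambda\cup X$. Its language is obtained by substituting nonempty words over $\Lambda$ for its variables.

**Theorem 14.** For $k\ge2$, Theorems 4, 11 and 12 and Corollary 13 also hold for unions of string patterns. The bound of Theorem 7 holds for a learner with access to the halting problem.

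*Proof.* Read "letter" for "branch", and let $0=a$ and $1$ be two letters of $\Lambda$. In Lemma 2, use the single split $x\mapsto xy$. In Lemma 5, replace list (i) by the schemata $ubv$ with $b\in\Lambda-\{0,1\}$. The constructions of Section 5 use only concatenation and apply unchanged. The only other use of tree structure is the use of addresses in Step 3 of *LEARN_ANY*. There the learner instead asks its halting oracle whether the search for a word in $L(P)-L(P')$ ends. □

## 6. Conclusions

For fixed $m\ge2$ and any fixed finite alphabet, unions of at most $m$ term trees are learnable from superset queries, and the optimal number of queries is $B^{(m-1)}(\Theta(n\log n))$. The same expression gives the worst-case cardinality of a smallest tell-tale set. With restricted equivalence queries, the optimal number is $2^{\Theta(mn\log n)}$. The infinite alphabet in the superset query result of [14] can be replaced by $(2m+1)n$ labels, but not by $n/C$ labels.

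Three questions remain open. The first is the exact location of the transition between $n=k/(2m+1)$ and $n=Ck$. The second is whether equivalence queries with counterexamples, together with superset queries, permit polynomial learning with hypotheses of polynomial size. The third is whether the halting oracle can be removed from Theorem 14, as it was for term trees.

## References

1. Amoth, T.R., Cull, P. and Tadepalli, P.: Exact learning of tree patterns from queries and counterexamples, *Proc. COLT 1998*, pp.175–186 (1998).
2. Angluin, D.: Queries and concept learning, *Machine Learning*, Vol.2, pp.319–342 (1988).
3. Angluin, D.: Inductive inference of formal languages from positive data, *Information and Control*, Vol.45, pp.117–135 (1980).
4. Arenas, M., Barceló, P., Cofré, L. and Kozachinskiy, A.: Language generation in the limit: Complexity barriers and implications for learning, arXiv:2511.05759 (2025).
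5. Arimura, H., Ishizaka, H. and Shinohara, T.: Learning unions of tree patterns using queries, *Theoretical Computer Science*, Vol.185, pp.47–62 (1997).
6. Bremer, J. and Freydenberger, D.D.: Inclusion problems for patterns with a bounded number of variables, *Information and Computation*, Vol.220–221, pp.15–43 (2012).
7. Chaitin, G.J.: Computing the busy beaver function, *Open Problems in Communication and Computation*, Springer, pp.108–112 (1987).
8. Freydenberger, D.D. and Reidenbach, D.: Bad news on decision problems for patterns, *Information and Computation*, Vol.208, pp.83–96 (2010).
9. Ginsburg, S. and Spanier, E.H.: Semigroups, Presburger formulas, and languages, *Pacific Journal of Mathematics*, Vol.16, pp.285–296 (1966).
10. Hartmanis, J.: On the succinctness of different representations of languages, *SIAM Journal on Computing*, Vol.9, pp.114–120 (1980).
11. Jiang, T., Salomaa, A., Salomaa, K. and Yu, S.: Decision problems for patterns, *J. Comput. Syst. Sci.*, Vol.50, pp.53–63 (1995).
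12. Lange, S. and Zilles, S.: Replacing limit learners with equally powerful one-shot query learners, *Proc. COLT 2004* (2004).
13. Matsumoto, S., Shoudai, T., Uchida, T., Miyahara, T. and Suzuki, Y.: Learning of finite unions of tree patterns with internal structured variables from queries, *IEICE Trans.*, Vol.E91-D, No.2, pp.222–230 (2008).
14. Matsumoto, S., Suzuki, Y., Shoudai, T., Miyahara, T. and Uchida, T.: Learning of finite unions of tree patterns with repeated internal structured variables from queries, *IPSJ Transactions on Mathematical Modeling and Its Applications*, Vol.2, No.3, pp.127–137 (2009).
15. Minsky, M.L.: *Computation: Finite and Infinite Machines*, Prentice-Hall (1967).
16. Sato, M., Mukouchi, Y. and Zheng, D.: Characteristic sets for unions of regular pattern languages and compactness, *Proc. ALT 1998*, LNAI 1501 (1998).
17. Wright, K.: Identification of unions of languages drawn from an identifiable class, *Proc. COLT 1989*, pp.328–333 (1989).
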